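# Momentum Alone Cannot Replace the Second Moment: A Quadratic Separation from Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamS, Lion and Signum halve the state of Adam by computing a scale-invariant update from the momentum and the current gradient. We prove that no such update recovers Adam's worst-case performance. Consider smooth nonconvex problems with bounded noise in which an unknown set of noiseless coordinates carries a constant share of the gradient. Adam finds an $\epsilon$-stationary point of every such problem in $\tilde O(\epsilon^{-2})$ steps. Every momentum-only optimizer needs $\Omega(\epsilon^{-4})$ steps on some such problem, whatever its update formula, learning-rate schedule and momentum schedule. The lower bound is tight and extends to layerwise methods such as Muon. We also show that, at a fixed momentum parameter $\beta$, every bounded momentum-only update has an error floor of order $\sigma\sqrt{1-\beta}$, already for convex functions of one variable.

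## 1 Introduction

Adam (Kingma and Ba, 2015) stores two numbers per parameter. Zhang, Wang and Chen (2025) proposed AdamS, which discards the second moment and builds its denominator from the momentum and the current gradient. They report performance comparable to AdamW on language models and prove an $\tilde O(T^{-1/4})$ rate. Their work raises a question that goes beyond one formula: **can any normalizer computed from the momentum do the work of the second moment?**

The usual rates cannot decide this. When all coordinates are equally noisy, Adam and sign momentum both have complexity of order $\epsilon^{-4}$. A counterexample to one algorithm cannot decide it either, since a better denominator might exist.

We answer the question for all scale-invariant denominators at once, using problems whose coordinates have different noise levels. Such differences occur between the layers of language models (Glentis et al., 2025). Normalize the smoothness, the initial gap and the overall noise level to one, and suppose that coordinates with noise level $\tau\le1$ carry a constant share of the gradient. The worst-case complexities are then as follows.

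| Optimizer | Steps to reach $\lVert\nabla f\rVert\le\epsilon$ |
|---|---|
| Adam, any fixed $\beta_1$ | $\tilde O(\epsilon^{-2}+\tau^2\epsilon^{-4})$ |
| Best momentum-only optimizer | $\Theta(\epsilon^{-4})$, even for $\tau=0$ |

The paper makes three contributions.

- **A lower bound for every momentum normalizer.** The update may be discontinuous, unbounded, different at every step, and tuned to all parameters of the problem class.
- **A quadratic separation.** Adam is faster on the whole class, without knowing which coordinates are quiet. On the hard problem it nearly reaches the global minimum, while the momentum-only optimizer stays a constant above it.
- **A floor at fixed momentum.** At a fixed value such as $\beta=0.9$, no bounded scale-invariant update converges under all unbiased noise of bounded variance.

Section 2 sets up the problem, Section 3 states the results, and the appendices contain the proofs.

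### 1.1 Related Works

**Optimizers without a second moment.** Besides AdamS, these include Signum (Bernstein et al., 2018), Lion (Chen et al., 2023) and Muon (Jordan et al., 2024). The $O(\epsilon^{-4})$ analysis of normalized momentum is due to Cutkosky and Mehta (2020). Balles and Hennig (2018) interpret Adam as sign descent damped according to the variance. Experiments find Signum close to Adam in some settings (Zhao et al., 2024) and behind it in others (Orvieto and Gower, 2025; Dadsetan et al., 2026).

**Lower bounds and separations.** The $\Omega(\epsilon^{-4})$ bound of Arjevani et al. (2023) applies to Adam too, so it separates no two methods. Jiang et al. (2024) and Jin et al. (2026) separate adaptive methods from SGD. Xie et al. (2025) compare the smoothness and noise conditions that govern adaptive and normalized methods. Kim (2026) gives a regime in which the second moment slows Adam down.

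The closest lower bound is that of Tao et al. (2026) for Signum and Muon, in whose analysis the threshold $\sigma\sqrt{1-\beta}$ also appears. It concerns those particular updates. We know of no earlier bound that covers every momentum normalizer, or that separates this family from Adam.

**Techniques.** Using rare large gradients against normalized updates goes back to Reddi et al. (2018) and Karimireddy et al. (2019). Hiding an increase of the objective between queries is a standard resisting-oracle device (Chewi et al., 2023). Our Adam bound adapts the decorrelation method of Ward et al. (2020) and Défossez et al. (2022), in the coordinatewise form of Jiang et al. (2024). The main new work is in the lower bounds.

## 2 Motivation and Setting

### 2.1 Smoothness and uneven noise

An optimizer starts at $w_1=0\in\mathbb R^d$ and receives $g_t=\nabla f(w_t)+\xi_t$. We write $\mathbb E_t$ for expectation given the history before call $t$, and $\|\cdot\|$ for the Euclidean norm.

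**Assumption 2.1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2.2 (Bounded noise).** Almost surely, $\mathbb E_t\xi_t=0$, $\|\xi_t\|\le\sigma$, and $\mathbb E_t\xi_{t,i}^2\le\sigma^2/d$ for every $i$.

These are special cases of the $(L_0,L_1)$-smoothness and conditionally sub-Gaussian noise assumed for AdamS. Our main lower bound therefore holds under those assumptions too.

For $Q\subseteq\{1,\dots,d\}$, put $\|u\|_Q=d^{-1/2}\sum_{i\in Q}|u_i|$. Note that $\|u\|_Q\le\|u\|$.

**Assumption 2.3 (Quiet coordinates).** There is a set $Q$, unknown to the optimizer, such that

1. $\mathbb E_t\xi_{t,i}^2\le\tau^2/d$ for $i\in Q$, where $0\le\tau\le\sigma$;
2. $\|\nabla f(w)\|\le\kappa\|\nabla f(w)\|_Q$ for all $w$.

Let $\mathcal P_d(L,\Delta,\sigma,\tau,\kappa)$ be the class of problems satisfying the three assumptions. Condition 2 serves only to express the results in the full gradient norm. Without it, the same separation holds for $\|\nabla f\|_Q$.

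### 2.2 Momentum-only optimizers

**Definition 2.4.** A *momentum-only optimizer* consists of weights $a_t\in(0,1]$ and functions $U_t:\mathbb R^2\to\mathbb R$. Starting from $m_0=0$, it applies in every coordinate

$$
m_t=(1-a_t)m_{t-1}+a_tg_t,\qquad w_{t+1}=w_t-U_t(m_{t-1},g_t).
$$

We require two properties.

- **(N1) Scale invariance.** $U_t(\lambda m,\lambda g)=\operatorname{sign}(\lambda)U_t(m,g)$ for all $\lambda\ne0$.
- **(N2) No ascent on a constant gradient.** If $g_1=\dots=g_t=1$, then $U_t(m_{t-1},g_t)\ge0$.

Without weight decay and stabilizer, AdamS has $a_t=1-\beta_1$ and

$$
U_t(m,g)=\eta_t\frac{\beta_1m+(1-\beta_1)g}{\sqrt{\beta_2m^2+(1-\beta_2)g^2}},\qquad U_t(0,0)=0.
$$

Lion and Signum take the sign of a convex combination of $m$ and $g$. The definition also allows bias correction, Nesterov momentum, masks based on the sign of $mg$, and arbitrary schedules.

We compare this family with Adam, started from $m_0=\nu_0=0$:

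$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad
\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^{2},\quad
w_{t+1}=w_t-\frac{\eta\, m_t}{\sqrt{\nu_t}+\epsilon_0}.
$$

### 2.3 What the momentum fails to record

The following description is informal. If $g_t=m_{t-1}$, then by (N1) a coordinate moves as fast as it would on a constant noiseless gradient. When the momentum and the true gradient have size $O(\epsilon)$, an oracle can return this value with probability $1-O(\epsilon^2/\sigma^2)$ and restore the mean with a rare spike.

Adam stores the square of the spike and slows that coordinate down. In the momentum, the spike is either small, when the memory is long, or soon forgotten, when the memory is short. Hence most noisy coordinates keep moving at full speed, whatever their true gradient is.

We construct an objective on which this motion goes uphill and cancels the descent of the quiet coordinates. The optimizer escapes the cancellation only by moving $O(\epsilon/L)$ in every $\sigma^2/\epsilon^2$ steps. At that speed, descending by $\Delta$ along a slope $\epsilon$ takes order $L\Delta\sigma^2/\epsilon^4$ steps.

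## 3 Convergence with and without the Second Moment

**Theorem 3.1 (Lower bound).** There are absolute constants $c,C,\kappa_0>0$ with the following property. Let

$$
0<\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\},\qquad 1\le T\le cL\Delta\sigma^2/\epsilon^4 .
$$

There is a dimension $d=O(\sigma^2\epsilon^{-2}T\log(2T))$ such that every momentum-only optimizer has a problem in $\mathcal P_d(L,\Delta,\sigma,0,\kappa_0)$ on which, with probability at least $0.99$,

$$
\|\nabla f(w_t)\|\ge\epsilon\quad\text{and}\quad f(w_t)-f^*\ge\Delta/4\qquad\text{for all }t\le T.
$$

On this problem, every $w$ with $\|\nabla f(w)\|<\epsilon$ satisfies $f(w)-f^*\le C\epsilon^2/L$.

*Proof.* See Appendix A. ∎

The dimension is fixed before the optimizer, and the objective is fixed before the run. Appendix A.4 extends the theorem to AdamS with a small positive stabilizer, to layerwise rules such as Muon, and to oracles of the form $g(w,\omega)$ with i.i.d. seeds $\omega$.

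**Theorem 3.2 (Adam).** Let Assumptions 2.1, 2.2 and 2.3(1) hold. Take $T\ge2$, any $\beta_1\in[0,1)$, and

$$
\beta_2=1-\frac1T,\qquad\eta=\sqrt{\frac{\Delta}{LdT}},\qquad0\le\epsilon_0\le\sqrt{\frac{L\Delta}{dT}}.
$$

Let $\delta_0>0$ satisfy $\epsilon_0^2+g_{1,i}^2\ge\delta_0^2/d$ almost surely for all $i$, and put

$$
\Lambda=1+\ln\Big(1+\frac{T(4T\sqrt{L\Delta}+\sigma)^2}{\delta_0^2}\Big),\qquad
\Gamma=\Lambda\,\frac{\sqrt{L\Delta}+\sigma}{\sqrt T}.
$$

Then, for a constant $C_{\beta_1}$ depending only on $\beta_1$,

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|_Q\le C_{\beta_1}\big(\Gamma+\sqrt{\tau\Gamma}\big).
$$

*Proof.* See Appendix B.1. ∎

If $\epsilon_0>0$, one can always take $\delta_0=\sqrt d\,\epsilon_0$. The stabilizer is not the source of the separation. On the problem of Theorem 3.1, Adam can use $\epsilon_0=0$, with $\delta_0=\epsilon\min_{t\le T}a_t/(200T)$ in the notation of that theorem.

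Define the *complexity* of a family of optimizers as the least $T$ such that, for every $d$, some member guarantees $\mathbb E\min_{t\le T}\|\nabla f(w_t)\|\le\epsilon$ on all of $\mathcal P_d(L,\Delta,\sigma,\tau,\kappa)$.

**Corollary 3.3 (Separation).** Fix $\kappa\ge\kappa_0$ and $\beta_1\in[0,1)$. For $0\le\tau\le\sigma$ and $\epsilon\le\frac c2\min\{\sigma,\sqrt{L\Delta}\}$, the complexities are

$$
\text{momentum-only: }\ \Theta\Big(\frac{L\Delta\sigma^2}{\epsilon^4}\Big),\qquad
\text{Adam: }\ \tilde O\Big((L\Delta+\sigma^2)\Big(\frac1{\epsilon^2}+\frac{\tau^2}{\epsilon^4}\Big)\Big).
$$

*Proof.* See Appendix B.2. ∎

The momentum-only upper bound uses a momentum parameter that tends to one. The last theorem shows that no bounded update formula avoids this.

**Theorem 3.4 (Fixed momentum).** Let $a_t\equiv1-\beta$, and let each $U_t$ be bounded and satisfy (N1). Let $f:\mathbb R\to\mathbb R$ be any differentiable convex function with $|f'|\le\sigma\sqrt{1-\beta}/40$. For every $T$, there is an oracle with $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t^2\le\sigma^2$ for which

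$$
\mathbb Ef(w_{T+1})\ge f(w_1).
$$

*Proof.* See Appendix C. ∎

The upper bounds in Appendix B use only unbiasedness and variance bounds, so they apply to this oracle. They show that the order $\sigma\sqrt{1-\beta}$ is sharp, and that Adam with $\beta_1=\beta$ has no such floor.

## 4 Discussion and Conclusion

Momentum suffices as a normalizer for the classical rate $T^{-1/4}$. The second moment provides something further: it lets quiet coordinates converge at a rate set by their own noise, even when they are coupled to noisy ones. No momentum-only optimizer has this property.

The obstruction lies in what is stored. Theorem 3.2 includes $\beta_1=0$, which also uses a single buffer. A memory-efficient optimizer that is to keep Adam's guarantee must therefore leave Definition 2.4, for example by storing a nonlinear statistic of past gradients.

## Limitations

The results are worst-case. The hard problem depends on the optimizer, and its noise is skewed and depends on the trajectory. The results do not contradict the experiments reported for AdamS. Adam's bound uses $\beta_2=1-1/T$.

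The lower bounds do not cover weight decay, randomized updates, different rules for different coordinates, several momentum buffers, or a stabilizer as large as the gradients. Whether Theorem 3.1 holds without (N1) remains open.

## Appendix A. Proof of Theorem 3.1

We first build the problem in normalized units and rescale it in Section A.3.

### A.1 Construction

**Normalizing the optimizer.** Let $\pi_0=0$ and $\pi_t=1-\prod_{s\le t}(1-a_s)$. For $t\ge1$, replace $m_t$ by $m_t/\pi_t$, $a_t$ by $a_t/\pi_t$, and $U_t(m,g)$ by $U_t(\pi_{t-1}m,g)$. This leaves the iterates unchanged. We may therefore assume that $a_1=1$, that $U_1$ ignores its first argument, and, by (N2), that

$$
v_t:=U_t(1,1)\ge0.
$$

The initial momentum now has no effect. Put $X_t=\sum_{s<t}v_s$ and $a_*=\min_{t\le T}a_t$.

A coordinate is *held* at step $t$ if $g_t=m_{t-1}\ne0$. Its momentum then stays the same, and it moves by $-v_t\operatorname{sign}(m_{t-1})$.

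**Parameters.** Let $K=1728$, let $n\ge2K$ be a multiple of $K$, and let

$$
A\ge40+240KT/n. \tag{1}
$$

Set $J=\lceil18\ln(200T)\rceil$ and $I=nJ$. Let $H$ be the least power of two exceeding $7T$, and put $D=IH$ and $d=4D$.

Until we rescale, we use the norm $|w|=\|w\|/\sqrt D$ and take gradients in its inner product. Thus gradient entries are $D$ times the partial derivatives.

**Cells.** For $k\ge0$, let

$$
\mathcal T_k=\{t\le T:10k\le X_t<10k+10\}.
$$

This is an interval of times, since $X_t$ is nondecreasing. Cell $k$ is *empty* if $\mathcal T_k=\emptyset$, *slow* if $k=0$ or $|\mathcal T_k|>n/(12K)$, and *fast* otherwise. There are at most $1+12KT/n$ slow cells and at most $T$ fast cells.

For a fast cell, define its *entry step* $e_k=\min\mathcal T_k-1\ge1$, and put

$$
u_t=U_t\Big(-1,\frac{2-a_t}{a_t}\Big),\qquad b_k=\frac{v_{e_k}+u_{e_k}}2-X_{e_k+1}.
$$

Let $\alpha_k=10k$ if $-b_k\ge10k+5$, and $\alpha_k=10k+6$ otherwise. In both cases,

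$$
|X+b_k|\ge1\qquad\text{for }X\in[\alpha_k,\alpha_k+4]. \tag{2}
$$

**Variables.** Split the coordinates into four blocks of size $D$.

1. The *quiet block* $Q$ has mean $x$.
2. The *clock* has mean $\theta$.
3. The *carriers* form $I$ slots of $H$ coordinates. Slot $i$ has mean $y_i$.
4. The *selectors* also form $I$ slots of $H$ coordinates.

Choose distinct rows $\zeta_0$ and $\zeta_{kj}$ of an $H\times H$ Hadamard matrix, for each fast $k$ and $1\le j\le7$. Let $z_{ikj}$ be the inner product of selector slot $i$ with $\zeta_{kj}$, divided by $H$. For each fast $k$, Bessel's inequality gives

$$
x^2+\theta^2+\frac1I\sum_i\Big(y_i^2+\sum_jz_{ikj}^2\Big)\le|w|^2. \tag{3}
$$

The carriers will move uphill. The selectors tell the objective where each carrier is, and the clock tells it which cell is current.

**Objective.** Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.9,\infty)$. The function $\Psi(y)=\phi(\operatorname{dist}(y,7\mathbb Z)-3/2)$ is smooth and periodic. For fast $k$, define

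$$
p_{ik}=\sum_{j=1}^7\phi(|z_{ikj}|)\,\Psi(y_i-j),\qquad
P_k=\phi\Big(\frac3I\sum_ip_{ik}-1\Big).
$$

Set

$$
R_k=\begin{cases}
0,&k\text{ slow},\\
\phi(\theta-10k),&k\text{ empty},\\
P_k\,\phi(\theta-\alpha_k)+(1-P_k)\,\phi(\theta-\alpha_k-3),&k\text{ fast}.
\end{cases}
$$

Finally, let

$$
F=10\sum_{k\ge0}R_k-x,\qquad\chi(r)=\int_0^r\phi(s+A+1)\,ds,\qquad f=\chi(F).
$$

For a cell that is not slow, $R_k=0$ when $\theta\le10k+0.1$ and $R_k=1$ when $\theta\ge10k+9.9$. So the sum is locally finite, and near any point at most one term is nonconstant.

We have $\chi(r)=r$ for $r\ge-A$, $f(0)=0$, and $-A-1\le f^*\le-A$. All gradient entries in carrier slot $i$ equal $\mu_i=I\,\partial f/\partial y_i$, and the chain rule gives

$$
|\mu_i|\le G:=210\|\phi'\|_\infty^2 .
$$

**Oracle on the quiet block.** The oracle returns the exact gradient there. After step $T$ it is exact in all blocks.

**Oracle on the carriers.** Put $q_t=K/n$ if $a_t\le K/n$, and $q_t=1/n$ otherwise. Divide the slots into $J$ groups of $n$. At each step, independently in each group, mark a uniformly random set of exactly $nq_t$ slots. Let $B_{t,i}$ indicate that slot $i$ is marked.

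For each slot, the oracle computes the momentum $m$ of its own previous outputs, starting from zero. If $|m|>2G$, it returns $\mu_i$. Otherwise it returns, in every coordinate of the slot,

$$
\gamma+(\mu_i-\gamma)\frac{B_{t,i}}{q_t},\qquad
\gamma=\begin{cases}
m,&|m|\ge a_*G,\\
G,&0\le m<a_*G,\\
-G,&-a_*G<m<0.
\end{cases} \tag{4}
$$

**Oracle on the clock and selectors.** Each selector slot has a current pattern, initially $\zeta_0$. At the entry step $e=e_k$ of a fast cell, the pattern of slot $i$ changes to $\zeta_{kj_i}$, with $j_i$ chosen as follows. If carrier slot $i$ has $|m|>2G$, take $j_i=1$. Otherwise compute

$$
y_i^\circ=y_i-U_e(m,\gamma)-\operatorname{sign}(\gamma)(\alpha_k-X_{e+1}),
$$

and take the least $j_i\in\{1,\dots,7\}$ with

$$
\operatorname{dist}(y_i^\circ-j_i,7\mathbb Z)\le1/2. \tag{5}
$$

This choice does not use the randomness of step $e$.

Let $\rho=1/(200T)$ and $\delta=\rho a_*/2$. Define a *request* $r_t$. It equals $-\delta$ in every clock coordinate. In a selector slot with previous pattern $\zeta$ and new pattern $\zeta'$, possibly equal, it is

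$$
-\delta\,\frac{\zeta'-(1-a_t)\zeta}{a_t}.
$$

Using one fresh coin, the oracle adds to the true gradient in these two blocks the noise $r_t$ with probability $1-\rho$, and the noise $-(1/\rho-1)r_t$ otherwise.

This defines the oracle for any sequence of queries, including those of Adam.

### A.2 Useful Lemmas

We begin by checking that the problem is admissible.

**Lemma A.1.** For an absolute constant $C_0$, the function $f$ is $C_0$-smooth and $|\nabla f|\le C_0\chi'(F)$. Its gradient entries on $Q$ equal $-\chi'(F)$. For any queries,

$$
\mathbb E_t\xi_t=0,\qquad|\xi_t|^2\le9G^2n+2,\qquad\mathbb E_t\xi_{t,l}^2\le9G^2n\quad\text{for every coordinate }l.
$$

*Proof.* Each $p_{ik}$ is one fixed function of eight variables, with bounded first and second derivatives. Take a direction of unit norm, and let $s_i$ be the Euclidean length of the induced change in these eight variables. By (3), $I^{-1}\sum_is_i^2\le1$.

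The first and second directional derivatives of $I^{-1}\sum_ip_{ik}$ are bounded by constant multiples of $I^{-1}\sum_is_i$ and $I^{-1}\sum_is_i^2$, hence by constants. The same then holds for $P_k$ and $R_k$. It holds for $F$ because at most one $R_k$ is locally nonconstant. The claims about $f$ follow from

$$
\nabla f=\chi'(F)\nabla F,\qquad\nabla^2f=\chi''(F)\,\nabla F\otimes\nabla F+\chi'(F)\nabla^2F.
$$

The noise in a carrier slot is either zero or $(\mu_i-\gamma)(B_{t,i}/q_t-1)$, where $|\mu_i-\gamma|\le3G$. It is centered and has variance at most $9G^2n$. Since exactly a fraction $q_t$ of the slots is marked,

$$
\frac1I\sum_i(B_{t,i}/q_t-1)^2=1/q_t-1\le n.
$$

The noise in the clock and selectors is centered, and its entries have magnitude at most $2\delta/(\rho a_*)=1$. ∎

Next we show that spikes rarely leave a large momentum, whatever the schedule. For a fixed carrier slot, define $h_0=0$ and

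$$
h_t=(1-a_t)h_{t-1}+\frac{3a_t}{q_t}B_t\,\mathbf 1\{a_t>K/n\}.
$$

This process depends only on the marks of that slot.

**Lemma A.2.** For all $t\le T$, we have $|m_t|\le G\max\{2,1+h_t\}$ and $\mathbb P(h_t>1)\le1/12$.

*Proof.* We prove the first claim by induction. Write $m=m_{t-1}$ and $\lambda=a_t/q_t$.

If $|m|>2G$, the output is $\mu$, and $|m|\le G(1+h_{t-1})$ by induction. Hence

$$
|m_t|\le(1-a_t)G(1+h_{t-1})+a_tG\le G(1+h_t).
$$

If $|m|\le2G$, then $m_t=\bar m+\lambda B_t(\mu-\gamma)$, where $\bar m=(1-a_t)m+a_t\gamma$. For $B_t=0$ this gives $|m_t|\le2G$. For $B_t=1$ there are two cases.

- If $\gamma=m$, then $m_t=(1-\lambda)m+\lambda\mu$. So $|m_t|\le2G$ when $\lambda\le1$, and $|m_t|\le G+3G\lambda$ otherwise.
- If $\gamma\ne m$, take $\gamma=G$ by symmetry. Then $\bar m\in[0,G]$ and $\mu-\gamma\in[-2G,0]$, which gives the same two bounds.

The case $\lambda>1$ occurs only when $a_t>K/n$, and then $h_t\ge3\lambda$. This completes the induction.

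When $a_t>K/n$ we have $q_t<a_t/K$, so $\sqrt{3a_tq_t}\le a_t/24$. Subadditivity of the square root therefore gives, at every step,

$$
\mathbb E\sqrt{h_t}\le(1-a_t/2)\,\mathbb E\sqrt{h_{t-1}}+a_t/24.
$$

Thus $\mathbb E\sqrt{h_t}\le1/12$, and Markov's inequality finishes the proof. ∎

Call a carrier slot *good* for a fast cell $k$ if $h_{e_k-1}\le1$ and the slot is unmarked at steps $e_k,\dots,\max\mathcal T_k-1$. Let $\mathcal E$ be the event that at least two thirds of the slots are good for each fast cell, and that the noise in the clock and selectors equals $r_t$ for all $t\le T$.

**Lemma A.3.** $\mathbb P(\mathcal E)\ge0.99$.

*Proof.* A slot fails to be good with probability at most $1/12+|\mathcal T_k|K/n\le1/6$. The fractions of such slots in the $J$ groups are independent variables in $[0,1]$. By Hoeffding's inequality, their average exceeds $1/3$ with probability at most $e^{-J/18}\le1/(200T)$. Take a union bound over at most $T$ fast cells and the $T$ coins. ∎

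The last lemma shows that the carriers cancel the descent of the quiet block.

**Lemma A.4.** On $\mathcal E$, for every $t\le T$, the optimizer's iterate satisfies $F(w_t)\ge-A/2$. The gradient at $w_t$ equals $-1$ on the quiet block and vanishes on the clock and selectors.

*Proof.* Assume the statement at all times before $t$, and let $t\in\mathcal T_k$.

*The quiet block and the clock.* So far they have received the constant gradients $-1$ and $-\delta$. Hence $x=\theta=X_t$. If $S$ is the number of slow cells, then (1) gives

$$
F(w_t)\ge10(k-S)-X_t\ge-10(S+1)\ge-A/2.
$$

Thus $\chi'(F)=1$, and the quiet gradient is $-1$.

Put $r=X_t-\alpha_k$ when $k$ is fast. Unless $k$ is fast and $r\in[0,4]$, every term of $\sum_{k'}R_{k'}$ is constant near $w_t$, and we are done. Consider the remaining case.

*The selectors.* They have received exactly their requests. A slot with pattern $\zeta$ therefore has momentum $-\delta\zeta$. Since the initial momentum has no effect, we may regard this as true at time zero too.

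At a step $s$ that keeps the pattern, the slot is held and moves by $v_s\zeta$. At a step that changes $\zeta$ to $\zeta'$, the coordinates where the patterns agree move by $v_s\zeta'$. By (N1), the others move by $u_s\zeta'$. The displacement is thus

$$
v_s\frac{\zeta'+\zeta}2+u_s\frac{\zeta'-\zeta}2.
$$

By orthogonality, at time $t$ we have $z_{ikj_i}=X_t+b_k$, and $z_{ikj}=0$ for $j\ne j_i$. By (2), each $\phi(|z_{ikj}|)$ is locally constant. So the selector gradient vanishes, and

$$
p_{ik}=\Psi(y_i-j_i)\in[0,1]\qquad\text{for every }i.
$$

*The carriers.* By Lemma A.2, a good slot has $|m|\le2G$ before step $e_k$, so it receives $\gamma$ at that step. Its new momentum has the sign of $\gamma$ and magnitude in $[a_*G,2G]$. It is then held until time $t$. Consequently

$$
y_i=y_i^\circ-\operatorname{sign}(\gamma)\,r.
$$

By (5), $\operatorname{dist}(y_i-j_i,7\mathbb Z)$ is at most $3/2$ for $r\in[0,1]$ and at least $5/2$ for $r\in[3,4]$. So a good slot has $p_{ik}=0$ in the first range and $p_{ik}=1$ in the second.

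At least two thirds of the slots are good. Hence $P_k=0$ for $r\in[0,1]$ and $P_k=1$ for $r\in[3,4]$. It follows that

$$
\partial_\theta R_k=P_k\phi'(r)+(1-P_k)\phi'(r-3)=0
$$

for all $r\in[0,4]$. The clock gradient vanishes too. ∎

### A.3 Proof of the full theorem

Put $\ell=C_0\epsilon/L$ and $A=\Delta/(\epsilon\ell)-1$. Let $n$ be the largest multiple of $K$ with $36G^2n\le\sigma^2/\epsilon^2$. For small enough $c$, we have $n\ge2K$ and

$$
\frac Tn\le72G^2c\,\frac{L\Delta}{\epsilon^2},\qquad A+1=\frac{L\Delta}{C_0\epsilon^2}\ge\frac1{C_0c^2}.
$$

So (1) holds when $c$ is small enough. The dimension $4nJH$ has the stated order and does not depend on the optimizer.

Apply the construction to the rule $(\sqrt D/\ell)U_t$, and call the resulting objective and noise $\tilde f$ and $\tilde\xi_t$. In Euclidean coordinates, define

$$
f(w)=\epsilon\ell\,\tilde f(\sqrt D\,w/\ell),\qquad\xi_t=\epsilon\,\tilde\xi_t/\sqrt D.
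$$

By (N1), the points $\sqrt D\,w_t/\ell$ are the iterates analyzed above.

By Lemma A.1, $f$ is $L$-smooth, and its initial gap is at most $\epsilon\ell(A+1)=\Delta$. The noise is zero on $Q$ and satisfies

$$
\|\xi_t\|^2\le\epsilon^2(9G^2n+2)\le\sigma^2,\qquad\mathbb E_t\xi_{t,l}^2\le36G^2n\epsilon^2/d\le\sigma^2/d.
$$

Moreover,

$$
\|\nabla f\|_Q=\tfrac12\epsilon\chi'(F),\qquad\epsilon\chi'(F)\le\|\nabla f\|\le C_0\epsilon\chi'(F).
$$

The problem therefore lies in the class with $\kappa_0=2C_0$.

On $\mathcal E$, Lemma A.4 gives $\|\nabla f(w_t)\|\ge\epsilon$ and $f(w_t)-f^*\ge\epsilon\ell A/2\ge\Delta/4$ for all $t\le T$. Finally, $\|\nabla f(w)\|<\epsilon$ forces $F<-A$, and so $f(w)-f^*\le\epsilon\ell=C_0\epsilon^2/L$. ∎

At $w_1=0$, the true gradient vanishes outside $Q$, and every entry of the first normalized oracle output has magnitude at least $\delta$. This justifies the value of $\delta_0$ given after Theorem 3.2.

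### A.4 Extensions

**A positive stabilizer.** In normalized units, suppose the actual update differs from $U_t$ by at most $1/(100T)$ whenever $|g|\ge\delta$. Every gradient entry used to locate the quiet block, the clock, the selectors and the good carriers has at least this magnitude.

Each position formula in Lemma A.4 then holds up to an error of $0.01$. Since $\phi$ is flat on margins of width $0.1$, the gradient identities remain exact. The bound on $F$ changes by at most $0.02$, which the slack in $A\ge40$ absorbs.

A stabilizer $\epsilon_0$ changes the AdamS update by at most $\epsilon_0\sup|U_t|/(\sqrt{1-\beta_2}\,|g|)$. So the theorem holds for AdamS whenever $\epsilon_0$ is polynomially small in the problem parameters and hyperparameters.

**Layerwise rules.** Suppose that a rule $\mathcal U_t(M,G)$ satisfying (N1) acts separately on each layer of $N$ weights. Let $E$ be the layer with all entries $N^{-1/2}$. Take $d$ layers $W_i$, put $w_i=\langle W_i,E\rangle$, and return $g_{t,i}E$ in layer $i$.

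The variables $w_i$ follow the scalar rule $\langle\mathcal U_t(mE,gE),E\rangle$. If this rule satisfies (N2), as it does for Muon, the theorem applies. The embedded problem lies in $\mathcal P_{dN}$ with the same parameters.

**An oracle without memory.** Suppose $U_t(0,1)\ne0$ for all $t\le T$. This holds for AdamS, Lion and Signum with positive learning rates.

Let $\omega_t$ consist of the marks and the coin at step $t$. It has at most $2^{I+1}$ values. Enlarge $H$ until $D$ exceeds the number of strings $(\omega_1,\dots,\omega_t)$ with $t\le T$. Add a fifth block of $D$ coordinates on which $f$ does not depend, and assign one coordinate to each string.

At step $t$, put a fresh random sign as noise in the coordinate of $(\omega_1,\dots,\omega_t)$. Since $U_s(0,0)=0$, at the next query this is the unique longest string whose coordinate is nonzero. The oracle can thus read its history from the query and recover its state by replaying the run.

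At an arbitrary query, it uses a longest such string, with a fixed tie-breaking rule, or the empty string if there is none. The noise bounds of Lemma A.1 hold for every recovered state. This gives an unbiased oracle that depends only on the query and an i.i.d. seed. The dimension is larger, and the other constants change by absolute factors.

## Appendix B. Upper Bounds

Write $\nabla_t=\nabla f(w_t)$. Smoothness gives $\|\nabla_1\|\le\sqrt{2L\Delta}$.

### B.1 Proof of Theorem 3.2

Constants $C$ here depend only on $\beta_1$. Put $b=1/T$ and, coordinatewise,

$$
r_t=\sqrt{\nu_t}+\epsilon_0,\qquad p_t=g_t/r_t,\qquad u_t=m_t/r_t.
$$

Let $S=\sum_{t\le T}\|p_t\|^2$. Let $\sigma_i=\tau/\sqrt d$ for $i\in Q$, and $\sigma_i=\sigma/\sqrt d$ otherwise.

**Lemma B.1.** We have $\sum_t\|u_t\|^2\le4S$ and $\mathbb ES\le4Td\Lambda$.

*Proof.* Since $\beta_2^T\ge1/4$, we have $r_t\ge r_s/2>0$ for $s\le t\le T$. Thus, coordinatewise,

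$$
|u_t|\le2(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}|p_s|.
$$

Convexity gives the first claim. Also $|p_{t,i}|\le\sqrt T$, so $\|w_t\|\le2T\sqrt{\Delta/L}$ and $\|\nabla_t\|\le4T\sqrt{L\Delta}$.

From $r_{t,i}^2\ge(\epsilon_0^2+\sum_{s\le t}g_{s,i}^2)/(4T)$, comparison with an integral gives

$$
\sum_tp_{t,i}^2\le4T\Big(1+\ln\Big(1+\frac d{\delta_0^2}\sum_tg_{t,i}^2\Big)\Big).
$$

Apply Jensen's inequality over $i$ and over the randomness. ∎

The next lemma removes the dependence between a gradient and later denominators. Fix a coordinate $i$, omitted from the vector subscripts, and times $s\le s+j\le T$. Define

$$
\tilde r_{s,j}=\epsilon_0+\Big(\beta_2^{j+1}\nu_{s-1}+b\nabla_s^2\sum_{l=0}^j\beta_2^{j-l}+b\sigma_i^2\Big)^{1/2},\qquad
V_{s,j}=\sum_{l=1}^j|\nabla_{s+l}-\nabla_s|.
$$

**Lemma B.2.**

$$
\mathbb E_s\frac{\nabla_{s+j}\,g_s}{r_{s+j}}\ge\frac{\nabla_s^2}{2\tilde r_{s,j}}-2(j+2)\sqrt b\,\sigma_i\,\mathbb E_sp_s^2-4\,\mathbb E_s\big[|p_s|V_{s,j}\big].
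$$

*Proof.* The number $\tilde r=\tilde r_{s,j}$ is positive, is known before call $s$, and is at least $\sqrt b\max\{|\nabla_s|,\sigma_i\}$. Let $Z=(\sigma_i^2+\sum_{l=0}^j\xi_{s+l}^2)^{1/2}$, so that $\mathbb E_sZ^2\le(j+2)\sigma_i^2$.

The Euclidean triangle inequality gives $|r_{s+j}-\tilde r|\le\sqrt b\,(Z+V_{s,j})$. Together with $|g_s|/r_{s+j}\le2|p_s|$, this yields

$$
\frac{\nabla_{s+j}\,g_s}{r_{s+j}}\ge\frac{\nabla_sg_s}{\tilde r}-\frac{2\sqrt b\,|\nabla_s||p_s|Z}{\tilde r}-4|p_s|V_{s,j}.
$$

The first term has conditional mean $\nabla_s^2/\tilde r$. By the Cauchy–Schwarz and Young inequalities,

$$
\frac{2\sqrt b\,|\nabla_s|\,\mathbb E_s[|p_s|Z]}{\tilde r}\le\frac{\nabla_s^2}{2\tilde r}+\frac{2(j+2)b\sigma_i^2\,\mathbb E_sp_s^2}{\tilde r}.
$$

Now use $\tilde r\ge\sqrt b\,\sigma_i$. ∎

*Proof of the theorem.* Smoothness and Lemma B.1 give

$$
(1-\beta_1)\sum_{j\ge0}\beta_1^j\sum_{s\le T-j}\Big\langle\nabla_{s+j},\frac{g_s}{r_{s+j}}\Big\rangle=\sum_t\langle\nabla_t,u_t\rangle\le\frac\Delta\eta+2L\eta S.
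$$

As a vector, $V_{s,j}$ satisfies $\|V_{s,j}\|\le jL\eta\sum_{l<j}\|u_{s+l}\|$. Hence $\sum_s\|p_s\|\|V_{s,j}\|\le2j^2L\eta S$.

Apply Lemma B.2 to each term. Among the nonnegative terms, keep only those with $j=0$ and $i\in Q$. Since $\sum_j\beta_1^j(j^2+j+2)<\infty$,

$$
\mathbb E\sum_{i\in Q}\sum_s\frac{\nabla_{s,i}^2}{\tilde r_{s,0,i}}\le C\Big(\frac\Delta\eta+\Big(L\eta+\frac\sigma{\sqrt{dT}}\Big)\mathbb ES\Big)\le CT\sqrt d\,\Gamma.
$$

Define

$$
\rho_i=\Big(b\sum_t\nabla_{t,i}^2\Big)^{1/2},\qquad N_i=\epsilon_0+\Big(b\sigma_i^2+b\sum_t\xi_{t,i}^2\Big)^{1/2}.
$$

Then $\tilde r_{s,0,i}\le\rho_i+N_i$ and $\mathbb EN_i\le\epsilon_0+\sqrt2\,\sigma_i$. Therefore

$$
\mathbb E\sum_{i\in Q}\frac{\rho_i^2}{\rho_i+N_i}\le C\sqrt d\,\Gamma.
$$

Let $M=d^{-1/2}\,\mathbb E\sum_{i\in Q}\rho_i$. By Cauchy–Schwarz,

$$
M^2\le C\Gamma\big(M+\sqrt d\,\epsilon_0+\sqrt2\,\tau\big).
$$

Since $\sqrt d\,\epsilon_0\le\Gamma$, we get $M\le C(\Gamma+\sqrt{\tau\Gamma})$. The theorem follows from $T^{-1}\sum_t|\nabla_{t,i}|\le\rho_i$. ∎

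### B.2 Proof of Corollary 3.3

For Adam, apply Theorem 3.2 with $\epsilon_0=\sqrt{L\Delta/(dT)}$ and $\delta_0=\sqrt d\,\epsilon_0$, and use Assumption 2.3(2). For the lower bound, apply Theorem 3.1 with accuracy $2\epsilon$.

The matching upper bound is the argument of Cutkosky and Mehta (2020), applied to Signum. Take $a_t=a$ and the update $(\bar\eta/\sqrt d)\operatorname{sign}(m_t)$. The error $e_t=m_t-\nabla_t$ satisfies $e_1=-(1-a)\nabla_1+a\xi_1$ and

$$
e_t=(1-a)(e_{t-1}+\nabla_{t-1}-\nabla_t)+a\xi_t.
$$

Unrolling and using orthogonality of the noise terms gives

$$
\mathbb E\|e_t\|\le(1-a)^t\sqrt{2L\Delta}+L\bar\eta/a+\sigma\sqrt a.
$$

Smoothness gives

$$
f(w_{t+1})\le f(w_t)-\bar\eta\|\nabla_t\|_Q+2\bar\eta\|e_t\|+L\bar\eta^2/2.
$$

Summing over $t$,

$$
\frac1T\sum_t\mathbb E\|\nabla_t\|_Q\le\frac\Delta{\bar\eta T}+\frac{2\sqrt{2L\Delta}}{aT}+\frac{5L\bar\eta}{2a}+2\sigma\sqrt a.
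$$

Put $\epsilon'=\epsilon/(9\kappa)$, $a=(\epsilon'/\sigma)^2$ and $\bar\eta=a\epsilon'/L$. For $T\ge L\Delta\sigma^2/\epsilon'^4$, the right side is at most $9\epsilon'=\epsilon/\kappa$. ∎

## Appendix C. Proof of Theorem 3.4

Put $a=1-\beta$ and $\epsilon=\sigma\sqrt a/40$. By reflection, assume $f'(0)\le0$. Convexity gives

$$
\mathbb Ef(w_{T+1})\ge f(0)-f'(0)\,\mathbb E\sum_tU_t,
$$

so it suffices to arrange $\mathbb E\sum_tU_t\ge0$.

We first show that unbiased noise can imitate any small gradient sequence at most steps.

**Lemma C.1.** Let $|g_t^*|\le\epsilon$ for $t\le T$, and let $m_t^*$ be the momentum of this sequence. There is an unbiased oracle with conditional variance at most $\sigma^2$ such that, for each $t$,

$$
\mathbb P\big((m_{t-1},g_t)\ne(m_{t-1}^*,g_t^*)\big)\le1/8.
$$

*Proof.* Write $\mu=f'(w_t)$, $z=m_{t-1}-m_{t-1}^*$ and $\gamma=g_t^*-(1-a)z/a$. The next deviation is $z'=a(g_t-\gamma)$.

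Return $\gamma$ with probability $p$, and $\gamma+(\mu-\gamma)/(1-p)$ otherwise, where

$$
p=\begin{cases}1-a/400,&z=0,\\ a/2,&0<|z|\le10\epsilon,\\ 0,&|z|>10\epsilon.\end{cases}
$$

The mean is $\mu$, and the variance is $(\mu-\gamma)^2p/(1-p)$. Since $a|\mu-\gamma|\le(1-a)|z|+2a\epsilon$, the variance in the three cases is at most $1600\epsilon^2/a=\sigma^2$, $100\epsilon^2/a$ and $0$.

A step that leaves $z=0$ produces $|z'|\le800\epsilon$. While $z\ne0$, we have $|z'|\le(1-a/2)|z|+4a\epsilon$. After $\lceil12/a\rceil$ further steps, the deviation is therefore at most $(800e^{-6}+8)\epsilon\le10\epsilon$. It stays in that range and returns to zero with probability $a/2$ at each step.

The length of an excursion, including its first and last steps, is thus stochastically dominated by a fixed random variable with mean

$$
1+\lceil12/a\rceil+2/a\le16/a.
$$

An excursion starts at a given step with probability at most $a/400$. Summing over starting times, step $t$ lies in an excursion with probability at most $16/400<1/8$. ∎

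It remains to choose a sequence whose effect the exceptional steps cannot undo. We take one that nearly maximizes the total update. The correction by value functions below is a finite-horizon version of the sub-action argument in ergodic optimization (see Jenkinson, 2019).

*Proof of the theorem.* Let $V_t(m)$ be the supremum of $\sum_{s=t}^TU_s$ over all real gradient sequences, starting from $m_{t-1}=m$. Set $V_{T+1}=0$. These values are finite and depend only on the sign of $m$. Put

$$
V_t^\pm(m)=\frac{V_t(m)\pm V_t(-m)}2.
$$

Consider a step from $m$ to $m'$ with update $U$. By definition and by (N1),

$$
U+V_{t+1}(m')\le V_t(m),\qquad-U+V_{t+1}(-m')\le V_t(-m).
$$

So the corrected update $c_t=U+V_{t+1}^-(m')-V_t^-(m)$ satisfies

$$
|c_t|\le V_t^+(m)-V_{t+1}^+(m').
$$

Every $m'$ is reachable from every $m$ in one step, and hence $\min V_t^+\ge\max V_{t+1}^+$.

Define $W_1=V_1(0)\ge0$, $W_t=\max V_t^+$ for $2\le t\le T$, and $W_t=0$ for $t>T$. On every run from $m_0=0$,

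$$
\sum_tU_t=\sum_tc_t,\qquad|c_t|\le W_t-W_{t+2},\qquad\sum_t(W_t-W_{t+2})\le2W_1.
$$

Choose a sequence $g^*$ whose total update is at least $W_1/2$. By (N1), we may scale it so that $|g_t^*|\le\epsilon$. Under the oracle of Lemma C.1, each $c_t$ equals its value along $g^*$ with probability at least $7/8$. Therefore

$$
\mathbb E\sum_tU_t\ge\frac{W_1}2-\frac18\sum_t2(W_t-W_{t+2})\ge0.\qquad∎
$$
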